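\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\hS}{\widehat{S}_n}
\newcommand{\hpi}{\widehat{\pi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Analysis of Mass Matrix Estimation\\ with Gaussian Cooling}
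\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hofgard and Lindsey that Gaussian cooling learns a preconditioner for a strongly log-concave, log-smooth distribution at a cost logarithmic in the condition number $\kappa$. The proof needs no estimate of the mean, covariance, or tails of the sampler's output law. We bound the sample variance of \emph{exact} samples by differentiating one Laplace transform, and we pass to approximate samples by one application of Cauchy--Schwarz. The only result quoted in the proof is the Poincar\'e inequality for strongly log-concave measures. The algorithm, hypotheses, and preconditioning guarantee are unchanged. The number of samples per stage improves: its dependence on the intrinsic conditioning parameter $\alpha$ drops from $\alpha^{-4}$ to $\log(2/\alpha)$, and it disappears for translation-invariant distributions.
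\end{abstract}

\section{Introduction}

The cost of drawing a sample from a density $\pi \propto \exp(-U)$ on $\R^d$ with a gradient-based Markov chain typically grows polynomially with the condition number of $U$. A linear change of variables, called a \textit{preconditioner} or \textit{mass matrix}, can remove much of this cost. The covariance of $\pi$ is a natural choice, but estimating it requires samples from the very distribution that is hard to sample.

Hofgard and Lindsey \cite{HL26} break this circle by \textit{Gaussian cooling}. They add a large quadratic term to $U$, shrink it geometrically, and let the sample covariance of each stage precondition the next. Their main result, \cite[Theorem 3.2]{HL26}, bounds the query complexity of this scheme for any sampler with a R\'enyi divergence guarantee. Most of the proof concerns the sample covariance of inexact samples. In this note, we replace that part by a shorter and more elementary argument.

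\subsection{Contributions}

Throughout, $U : \R^d \to \R$ is a $C^2$ potential with known minimizer $x^*$, and
\begin{align}
\label{eq:hyp}
    \mu I \preceq \nabla^2 U(x) \preceq L I, \qquad
    \alpha B \preceq \nabla^2 U(x) \preceq B, \qquad \forall x \in \R^d.
\end{align}
Here $L > \mu > 0$, $\alpha \in (0,1)$, and the matrix $B \succ 0$ is unknown. Put $\kappa := L/\mu$. For a cooling rate $\gamma \in (0,1)$, put $\ta := \min\{\alpha,\gamma\}$ and
\begin{align*}
    U_k(x) := U(x) + \frac{\gamma^k L}{2}\|x - x^*\|^2, \qquad
    \pi_k \propto \exp(-U_k), \qquad B_k := B + \gamma^k L I.
\end{align*}
With first-order rejection sampling (FORS) \cite{CCRZ26} as the sampler and $\gamma = 1/2$, the result reads as follows.

\begin{theorem}[Informal version of Corollary~\ref{cor:fors}]
Under Equation~\ref{eq:hyp}, with high probability, Algorithm~\ref{alg:gc} makes $\Ot(\alpha^{-4/3} d^{4/3} \log(2\kappa))$ first-order queries and returns a matrix $M$ with
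\begin{align*}
    \frac{\alpha}{4} I \preceq M^{1/2} \nabla^2 U(x) M^{1/2} \preceq \frac{2}{\alpha} I, \quad \forall x \in \R^d.
\end{align*}
\end{theorem}

The proof in \cite[Appendix G]{HL26} studies the law $\hpi$ that the sampler outputs. It bounds the bias of $\Cov(\hpi)$ using the variational formula for the $\chi^2$-divergence and a fourth-moment inequality for log-concave variables. It then shows that $\hpi$ inherits subgaussian tails, invokes a covariance estimation theorem for subgaussian vectors, and controls the sample mean separately. We need none of these steps, because of three observations.

\begin{enumerate}
\item[(i)] \textit{The covariance need not be approximated.} The induction over stages only needs the sample covariance to lie between $B_k^{-1}$ and $\alpha^{-1} B_k^{-1}$, up to a factor $1+\delta$.

\item[(ii)] \textit{For exact samples, one tilt gives both tails.} Tilting the joint law of $n$ samples by their sample variance in a fixed direction changes its Hessian by a multiple of a projection. The basic variance inequalities therefore apply to the tilted law, and they give tails $e^{-cn\delta^2}$ with $c$ a universal constant. The sample mean drops out by symmetry.

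\item[(iii)] \textit{Such tails survive a change of measure.} If $\sR_2(\hpi \| \pi) \le \varepsilon^2$, then $\hpi^{\otimes n}(E)^2 \le e^{n\varepsilon^2} \pi^{\otimes n}(E)$ for every event $E$. The tails in (ii) absorb the factor $e^{n\varepsilon^2}$ when $\varepsilon$ is a small constant times $\delta$.
\end{enumerate}

A net argument then passes from single directions to the whole matrix. It matters that $c$ in (ii) does not depend on $\alpha$. Otherwise (iii) would force $\varepsilon$ to shrink with $\alpha$, and we would not recover the bound of \cite{HL26} for low accuracy samplers.

\subsection{Related Work}

\paragraph{Gaussian Cooling and Rounding.}
The algorithm and the theorem treated here are due to \cite{HL26}, whose proof is the only earlier one we know. Our Proposition~\ref{prop:induction} uses the Hessian comparisons of their Proposition 2.1, with a weaker inductive hypothesis. Gaussian cooling was introduced for volume computation in \cite{CV18}. Re-estimating an affine normalization along an annealing schedule goes back at least to \cite{LV06}; see \cite{LPST26} for a recent version with Gaussian factors.

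\paragraph{Learning Preconditioners from Inexact Samples.}
Hird, Maire, and Negrea \cite{HMN26} also compare the joint law of a sampler's output with $\pi^{\otimes n}$. They do so in Wasserstein distance, and the accuracy required in their Theorem 6 depends on the dimension and on the failure probability. The inequality in (iii) is a standard property of the R\'enyi divergence. Esposito and Mondelli \cite{EM23} use such inequalities to transfer concentration from product measures to other joint laws.

\paragraph{Variance Inequalities and Concentration.}
The Brascamp--Lieb \cite{BL76} and Cram\'er--Rao inequalities are used as a pair by Chewi and Pooladian \cite{CP23}, and \cite{HL26} applies them to $\pi_k$. Bounding a Laplace transform through the variances of tilted laws is classical; see \cite{FLM15} for an instance involving convex measures. That the lower tail of a sample covariance is better behaved than the upper tail is the theme of \cite{Oli13}, and nets are a textbook device \cite[Chapter 4]{Ver18}. Our contribution lies in how these tools are combined.

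\section{Gaussian Cooling Algorithm}

Algorithm~\ref{alg:gc} is \cite[Algorithm 1]{HL26}, with $M_k$ written for their $\widetilde{\Sigma}_n^{(k)}$. It uses a sampler $\mathcal{A}$ and the sample covariance
\begin{align*}
    \hS(x_1,\ldots,x_n) := \frac1n \sum_{i=1}^n (x_i - \bar x)(x_i - \bar x)^\top, \qquad \bar x := \frac1n \sum_{i=1}^n x_i.
\end{align*}
A first-order query to the potential $\widetilde U_k$ below costs one first-order query to $U$.

\begin{algorithm}[ht]
\caption{Gaussian cooling \cite{HL26}}
\label{alg:gc}
\begin{algorithmic}[1]
\STATE $M_{-1} \gets L^{-1} I$
\FOR{$k = 0, \ldots, K$}
    \STATE Let $\widetilde U_k(x) := U_k(M_{k-1}^{1/2} x)$, whose minimizer is $M_{k-1}^{-1/2} x^*$
    \STATE Draw $x_1, \ldots, x_n$ by $n$ independent calls to $\mathcal{A}$ on $\widetilde U_k$
    \STATE $M_k \gets M_{k-1}^{1/2}\, \hS(x_1,\ldots,x_n)\, M_{k-1}^{1/2}$
\ENDFOR
\RETURN $M_K$
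\end{algorithmic}
\end{algorithm}

Fix a tolerance $\delta \in (0,1]$. We say that stage $k$ \textit{succeeds} if
\begin{align}
\label{eq:success}
    \frac{1}{1+\delta} B_k^{-1} \preceq M_k \preceq \frac{1+\delta}{\alpha} B_k^{-1}.
\end{align}
The next statement is deterministic, and it reduces the analysis to showing that every stage succeeds. Its proof is in Appendix~\ref{app:query}.

\begin{proposition}
\label{prop:induction}
If $k = 0$, or if stage $k-1$ succeeds, then
\begin{align}
\label{eq:stage}
    \frac{\ta}{2} I \preceq \nabla^2 \widetilde U_k(x) \preceq \frac{2}{\alpha} I, \quad \forall x \in \R^d.
\end{align}
If $K \ge \log(\kappa)/\log(1/\gamma)$ and stage $K$ succeeds, then
\begin{align}
\label{eq:final}
    \frac{\alpha}{(1+\alpha)(1+\delta)} I \preceq M_K^{1/2} \nabla^2 U(x) M_K^{1/2} \preceq \frac{1+\delta}{\alpha} I, \quad \forall x \in \R^d.
\end{align}
\end{proposition}

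\section{Query Complexity of Gaussian Cooling}

Write $\sR_2(\hpi \| \pi) := \log \int (d\hpi/d\pi)^2 \, d\pi$ for the R\'enyi divergence of order two, which is infinite unless $\hpi \ll \pi$. The hypothesis on the sampler is \cite[Assumption 3.1]{HL26}, in the form in which it is used there.

\begin{assumption}
\label{asmp:sampler}
Given a potential $V$ with $aI \preceq \nabla^2 V \preceq bI$ for known $b \ge a > 0$, its minimizer, and an accuracy $\varepsilon \in (0,1/2]$, the sampler $\mathcal{A}$ outputs a point whose law $\hpi$ satisfies $\sR_2(\hpi \| \pi) \le \varepsilon^2$, where $\pi \propto e^{-V}$. Moreover, one of the following holds for some constants $c_1, c_2, c_3 > 0$.
\begin{itemize}
\item \textit{Low accuracy:} a call makes $\Ot((b/a)^{c_1} d^{c_2} \varepsilon^{-c_3})$ queries.
\item \textit{High accuracy:} for every $\eta \in (0,1)$, with probability at least $1-\eta$, a call makes
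$\Ot((b/a)^{c_1} d^{c_2} \log^{c_3}(1/\varepsilon)) + O(\log(1/\eta))$ queries.
\end{itemize}
\end{assumption}

We run $\mathcal{A}$ at every stage with $a = \ta/2$, $b = 2/\alpha$, and $\varepsilon = \delta/72$.

\begin{theorem}
\label{th:main}
Suppose that Equation~\ref{eq:hyp} and Assumption~\ref{asmp:sampler} hold. Let $p \in (0,1)$ and $\delta \in (0,1]$, and take any integers
\begin{align*}
    K \ge \frac{\log \kappa}{\log(1/\gamma)}, \qquad
    n \ge \frac{10^4}{\delta^2} \left( d \log\frac{41}{\alpha} + \log\frac{8(K+1)}{p} \right).
\end{align*}
With probability at least $1-p$, the output of Algorithm~\ref{alg:gc} satisfies Equation~\ref{eq:final}, and no call to $\mathcal{A}$ makes more than $N$ first-order queries, where
\begin{align*}
    N = \begin{cases}
    \Ot\left( (\alpha\ta)^{-c_1} d^{c_2} \delta^{-c_3} \right) & \text{in the low accuracy case}, \\
    \Ot\left( (\alpha\ta)^{-c_1} d^{c_2} \log^{c_3}(2/\delta) \right) + O(\log(nK/p)) & \text{in the high accuracy case}.
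    \end{cases}
\end{align*}
\end{theorem}

This contains \cite[Theorem 3.2]{HL26}. Indeed, $\log(41/\alpha) = O(\ta^{-4})$, so their sample size $n = \Theta(\ta^{-4} \delta^{-2} (d + \log(K/p)))$ is admissible here. Also $(\alpha\ta)^{-c_1} \le \ta^{-2c_1}$, so $N$ obeys their bound. The proof is in Appendix~\ref{app:query}, and it rests on the estimate for a single stage proved in Appendix~\ref{app:cov}.

\subsection{Translation-Invariant Case}

Suppose that the coordinates are the $d$ sites of a periodic lattice. The $d$ lattice translations act on $\R^d$ by permutation matrices $\tau$, and these are diagonal in the orthonormal Fourier basis $f_1, \ldots, f_d \in \mathbb{C}^d$. In this setting, \cite{HL26} keeps only the Fourier diagonal of the sample covariance. That is, $\hS$ in Line 5 is replaced by $\Pi(\hS)$, where
\begin{align}
\label{eq:Pi}
    \Pi(S) := \sum_{j=1}^d (f_j^* S f_j) f_j f_j^* = \frac1d \sum_\tau \tau S \tau^\top.
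\end{align}
The two expressions agree by orthogonality of characters. The same proof, now without a net, gives the counterpart of \cite[Theorem 3.3]{HL26}.

\begin{theorem}
\label{th:ti}
If $U(\tau x) = U(x)$ for all $\tau$ and $x$, then Theorem~\ref{th:main} holds for the modified algorithm whenever $n \ge 10^4 \delta^{-2} \log(8d(K+1)/p)$.
\end{theorem}

Invariance of the potential is the property that \cite{HL26} verifies for the lattice $\phi^4$ model. Remark~\ref{rem:weak} treats the case in which only the covariances are invariant.

\paragraph{Choosing a Sampler.}
By \cite[Theorem 3.2(ii)]{CCRZ26}, FORS meets the high accuracy guarantee with $(c_1,c_2,c_3) = (2/3, 1/3, 5/3)$, except that $d$ is replaced by $d$ plus the order-four R\'enyi divergence of the initial law from equilibrium. Start the position from the Gaussian with covariance $b^{-1} I$ centered at the minimizer, and start the momentum at equilibrium. The density ratio is then at most $(b/a)^{d/2}$, so this divergence is at most $\frac d2 \log(b/a)$, and Assumption~\ref{asmp:sampler} holds. Multiplying $N$ by the number $(K+1)n$ of calls gives the following.

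\begin{corollary}
\label{cor:fors}
Let $K = \lceil \log(\kappa)/\log(1/\gamma) \rceil$. With probability at least $1-p$, Gaussian cooling with FORS achieves Equation~\ref{eq:final} in
\begin{align*}
    \Ot\left( \frac{K}{\delta^2} \Big[ d + \log\frac1p \Big] \Big[ \frac{d^{1/3}}{(\alpha\ta)^{2/3}} + \log\frac1p \Big] \right)
\end{align*}
first-order queries. In the setting of Theorem~\ref{th:ti}, the first bracket may be replaced by $\log(2d/p)$.
\end{corollary}

The factor $(\alpha\ta)^{-2/3} \le \ta^{-4/3}$ takes the place of $\ta^{-16/3}$ in \cite[Corollary 3.1]{HL26}.

\section{Conclusion}

Gaussian cooling can be analyzed as though its samples were exact, because the probability that a stage fails decays in $n$ faster than the cost of the change of measure grows. The argument bypasses the intermediate claim of \cite{HL26} that $M_k$ is within a factor $1+\delta$ of $\Cov(\pi_k)$, and we do not assert that claim at our smaller sample size. The weaker Equation~\ref{eq:success} already gives the same preconditioning guarantee, with the same constants.

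\subsection*{AI Use Statement}
This note, including its proofs, was written by an AI system.

\appendix

\section{Notation and Technical Background}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. In our results, $\Ot$ hides factors polylogarithmic in $d$, $K$, $1/\ta$, and $1/\delta$. Log-concavity enters the probabilistic argument only through the following classical lemma.

\begin{lemma}
\label{lem:var}
Let $\nu \propto e^{-F}$ on $\R^m$, where $F$ is $C^2$ and $aI \preceq \nabla^2 F \preceq bI$ with $a > 0$. Then
\begin{align*}
    \Var_\nu f \le a^{-1} \E_\nu \|\nabla f\|^2 \ \text{ for every polynomial } f,
    \qquad b^{-1} I \preceq \Cov(\nu) \preceq a^{-1} I.
\end{align*}
\end{lemma}

\begin{proof}
The first claim is the Poincar\'e inequality, a special case of \cite[Theorem 4.1]{BL76}. For linear $f$, it gives the upper bound on $\Cov(\nu)$. For a unit vector $e$, integration by parts gives
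\begin{align*}
    \E_\nu[\langle e, X - \E_\nu X \rangle \, \partial_e F] = 1, \qquad \E_\nu[(\partial_e F)^2] = \E_\nu[\partial_e^2 F] \le b.
\end{align*}
Boundary terms vanish because $e^{-F}$ has Gaussian decay and $\nabla F$ grows at most linearly. Cauchy--Schwarz now gives the Cram\'er--Rao bound $\Var_\nu \langle e, X \rangle \ge 1/b$.
\end{proof}

\section{Query Complexity Proofs}
\label{app:query}

\begin{proof}[Proof of Proposition~\ref{prop:induction}]
For $k = 0$ we have $I \preceq \nabla^2 \widetilde U_0 \preceq 2I$, which implies Equation~\ref{eq:stage}. Suppose that stage $k$ succeeds. The matrices $M_k^{1/2} B_k M_k^{1/2}$ and $B_k^{1/2} M_k B_k^{1/2}$ have the same eigenvalues, so
\begin{align*}
    \frac{1}{1+\delta} I \preceq M_k^{1/2} B_k M_k^{1/2} \preceq \frac{1+\delta}{\alpha} I.
\end{align*}
By Equation~\ref{eq:hyp}, $\ta B_k \preceq \nabla^2 U_{k+1} \preceq B_k$. Conjugating by $M_k^{1/2}$ gives Equation~\ref{eq:stage} for stage $k+1$.

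The condition on $K$ says that $\gamma^K L \le \mu$, so $B_K \preceq B + \mu I \preceq (\alpha^{-1} + 1) \nabla^2 U$. Hence $\frac{\alpha}{1+\alpha} B_K \preceq \nabla^2 U \preceq B_K$, and conjugating by $M_K^{1/2}$ gives Equation~\ref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $N$ be the query bound in Assumption~\ref{asmp:sampler} for $b/a = 4/(\alpha\ta)$, $\varepsilon = \delta/72$, and $\eta = p/(2n(K+1))$. It has the stated order. Call a stage \textit{faulty} if it does not succeed or if one of its calls makes more than $N$ queries.

Condition on a history before stage $k$ that contains no faulty stage. By Proposition~\ref{prop:induction}, the sampler's guarantee applies to $\widetilde U_k$. R\'enyi divergence is unchanged by invertible linear maps. Thus the points $y_i := M_{k-1}^{1/2} x_i$ are i.i.d.\ from a law $\hpi$ with $\sR_2(\hpi \| \pi_k) \le (\delta/72)^2$, and $M_k = \hS(y_1,\ldots,y_n)$.

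Since $\alpha B_k \preceq \nabla^2 U_k \preceq B_k$, Theorem~\ref{th:cov} below applies with $A = B_k$. It shows that Equation~\ref{eq:success} fails with conditional probability at most
\begin{align*}
    4 (41/\alpha)^d e^{-n\delta^2/10^4} \le \frac{p}{2(K+1)}.
\end{align*}
Some call exceeds $N$ queries with conditional probability at most $n\eta = p/(2(K+1))$. So stage $k$ is the first faulty stage with probability at most $p/(K+1)$. Summing over $k$, with probability at least $1-p$ no stage is faulty, and Proposition~\ref{prop:induction} gives Equation~\ref{eq:final}.
\end{proof}

\section{Bounding the Sample Covariance}
\label{app:cov}

In the three lemmas below, $\pi \propto e^{-V}$ with $\alpha I \preceq \nabla^2 V \preceq I$. By Lemma~\ref{lem:var}, its covariance $\Sigma$ satisfies $I \preceq \Sigma \preceq \alpha^{-1} I$. Fix $n \ge 2$ and $t \in (0,1]$. Put $r := n-1$, and let $S := \frac nr \hS$ be the unbiased sample covariance. We call a unit vector $u \in \R^d$ \textit{good} if
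\begin{align}
\label{eq:good}
    |u^\top (S - \Sigma) u| \le t/\alpha \qquad \text{and} \qquad u^\top S u \ge 1 - t,
\end{align}
and \textit{bad} otherwise. We show that a fixed direction is rarely bad, first for exact and then for approximate samples. We then show that finitely many good directions control $S$.

\subsection{Concentration in a Fixed Direction}

\begin{lemma}
\label{lem:exact}
Under $\pi^{\otimes n}$, a fixed unit vector $u$ is bad with probability at most $3 e^{-rt^2/32}$.
\end{lemma}

\begin{proof}
For $x = (x_1,\ldots,x_n) \in \R^{nd}$, let $Px := (\langle u, x_i - \bar x \rangle u)_{i=1}^n$. Then $P$ is an orthogonal projection of rank $r$, and
\begin{align*}
    Q(x) := \|Px\|^2 = r\, u^\top S u, \qquad \E Q = r\, u^\top \Sigma u, \qquad \|\nabla Q\|^2 = 4Q.
\end{align*}
For $\lambda < \alpha$, the potential $F_\lambda(x) := \sum_i V(x_i) - \lambda Q(x)/2$ is strongly convex. Let $\nu_\lambda \propto e^{-F_\lambda}$. The function $\psi(\lambda) := \log \E e^{\lambda Q/2}$ is therefore finite and smooth on $(-\infty,\alpha)$, with $\psi' = \frac12 \E_{\nu_\lambda} Q$ and $\psi'' = \frac14 \Var_{\nu_\lambda} Q$.

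The law $\nu_\lambda$ is invariant under permutations of $x_1,\ldots,x_n$. So these points have a common mean, $Px$ has mean zero, and $\E_{\nu_\lambda} Q = \Tr(P \Cov(\nu_\lambda))$. For $\lambda \le \alpha/2$ we have $\frac\alpha2 I \preceq \nabla^2 F_\lambda \preceq (1+|\lambda|) I$, so Lemma~\ref{lem:var} gives
\begin{align}
\label{eq:tilt}
    \frac{r}{1+|\lambda|} \le \E_{\nu_\lambda} Q \le \frac{2r}{\alpha}, \qquad
    \Var_{\nu_\lambda} Q \le \frac{8}{\alpha} \E_{\nu_\lambda} Q \le \frac{16 r}{\alpha^2}.
\end{align}

By the variance bound and Taylor's theorem, $\psi(\lambda) - \lambda \E Q/2 \le 2r\lambda^2/\alpha^2$ for $|\lambda| \le \alpha/2$. Markov's inequality with $\lambda = \pm \alpha t/8$ yields
\begin{align*}
    \Prob\big(|Q - \E Q| > rt/\alpha\big) \le 2 \exp\left( -\frac{rt^2}{16} + \frac{rt^2}{32} \right) = 2 e^{-rt^2/32}.
\end{align*}
Integrating the first inequality of Equation~\ref{eq:tilt} over $[-t,0]$ gives $\psi(-t) \le -\frac r2 \log(1+t) \le -\frac r2 (t - t^2/2)$. By Markov's inequality again,
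\begin{align*}
    \Prob\big(Q < r(1-t)\big) \le \exp\left( \frac{rt(1-t)}{2} + \psi(-t) \right) \le e^{-rt^2/4}.
\end{align*}
Adding the two probabilities proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:approx}
If $\sR_2(\hpi \| \pi) \le (t/12)^2$, then under $\hpi^{\otimes n}$ a fixed unit vector is bad with probability at most $2 e^{-nt^2/256}$.
\end{lemma}

\begin{proof}
Let $E$ be the event that the vector is bad. The density of $\hpi^{\otimes n}$ with respect to $\pi^{\otimes n}$ is a product, so its second moment is $e^{n \sR_2(\hpi \| \pi)}$. By Cauchy--Schwarz, Lemma~\ref{lem:exact}, and $r \ge n/2$,
\[
    \hpi^{\otimes n}(E)^2 \le e^{n \sR_2(\hpi \| \pi)} \, \pi^{\otimes n}(E) \le 3 \exp\left( \frac{nt^2}{144} - \frac{nt^2}{64} \right) \le 3 e^{-nt^2/128}. \qedhere
\]
\end{proof}

\subsection{Preconditioning with the Sample Covariance}

The next lemma is deterministic. It uses one net twice, the second time in a norm adapted to $\Sigma$. This keeps the mesh independent of $t$ and so avoids a factor $\log(1/\delta)$ in the sample size.

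\begin{lemma}
\label{lem:net}
There is a set $\mathcal{T}$ of at most $2(41/\alpha)^d$ unit vectors, depending only on $\Sigma$, $\alpha$, and $t$, with the following property. If every vector in $\mathcal{T}$ is good, then
\begin{align*}
    (1-2t) I \preceq S \preceq \frac{1+2t}{\alpha} I.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal{N}$ be a maximal $(\alpha/20)$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal{N}| \le (1 + 40/\alpha)^d \le (41/\alpha)^d$. Every unit vector $v$ is within $\alpha/20$ of some $w \in \mathcal{N}$, and then for every symmetric matrix $G$,
\begin{align}
\label{eq:net}
    |v^\top G v - w^\top G w| = |(v-w)^\top G (v+w)| \le \frac{\alpha}{10} \|G\|.
\end{align}
Put $\rho := 2t/\alpha$ and $H := \Sigma - I + \rho I \succeq \rho I$. Let $\mathcal{T}$ consist of $\mathcal{N}$ and the normalizations of the vectors $H^{-1/2} w$ for $w \in \mathcal{N}$. Assume that all of these are good.

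Equation~\ref{eq:net} with $G = S - \Sigma$ gives $\|S - \Sigma\| \le t/\alpha + \|S - \Sigma\|/10$. Hence $\|S - \Sigma\| \le \rho$, and the upper bound follows from $\Sigma \preceq \alpha^{-1} I$.

For the lower bound, we must show that $D := S - (1-2t) I \succeq 0$. Since $D - H = (S - \Sigma) - (\rho - 2t) I$ and $0 \le \rho - 2t \le \rho$,
\begin{align*}
    -H \preceq H - 2\rho I \preceq D \preceq H + \rho I \preceq 2H.
\end{align*}
Thus $G := H^{-1/2} D H^{-1/2}$ has norm at most $2$. Let $w \in \mathcal{N}$ and $u := H^{-1/2} w$. As $u/\|u\|$ is good, $u^\top D u \ge t \|u\|^2$, and so
\begin{align*}
    1 = u^\top H u \le u^\top D u + 2\rho \|u\|^2 \le \Big( 1 + \frac4\alpha \Big) u^\top D u \le \frac5\alpha \, w^\top G w.
\end{align*}
Equation~\ref{eq:net} now gives $v^\top G v \ge \alpha/5 - 2\alpha/10 = 0$ for every unit vector $v$. Hence $D \succeq 0$.
\end{proof}

Together, the lemmas give the estimate used in Appendix~\ref{app:query}.

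\begin{theorem}
\label{th:cov}
Let $\pi \propto e^{-V}$, where $\alpha A \preceq \nabla^2 V \preceq A$ for some $A \succ 0$. Let $\delta \in (0,1]$, $n \ge 6/\delta$, and $\sR_2(\hpi \| \pi) \le (\delta/72)^2$. Then the sample covariance of $n$ independent points from $\hpi$ satisfies
\begin{align*}
    \frac{1}{1+\delta} A^{-1} \preceq \hS \preceq \frac{1+\delta}{\alpha} A^{-1}
\end{align*}
except with probability at most $4 (41/\alpha)^d e^{-n\delta^2/10^4}$.
\end{theorem}

\begin{proof}
After the change of variables $x \mapsto A^{1/2} x$, we may assume that $A = I$. Take $t := \delta/6$, so that $1/n \le t$ and $t^2/256 \ge \delta^2/10^4$. By Lemma~\ref{lem:approx} and a union bound, every vector in $\mathcal{T}$ is good except with the stated probability. In that case Lemma~\ref{lem:net} applies. Since $\hS = (1 - 1/n) S$, it remains to note that
\[
    (1-t)(1-2t) \ge 1 - \frac{\delta}{2} \ge \frac{1}{1+\delta}, \qquad 1 + 2t \le 1 + \delta. \qedhere
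\]
\end{proof}

\subsection{Concentration in the Translation-Invariant Case}

Call a matrix \textit{invariant} if it commutes with every translation. By Equation~\ref{eq:Pi}, $\Pi(S)$ is always invariant, and $\Pi(CSC) = C\,\Pi(S)\,C$ whenever $C$ is invariant.

\begin{corollary}
\label{cor:ti}
If $A$ is invariant, then Theorem~\ref{th:cov} holds for $\Pi(\hS)$ in place of $\hS$, with failure probability at most $4d\, e^{-n\delta^2/10^4}$.
\end{corollary}

\begin{proof}
The matrix $A^{1/2}$ is invariant, so we may again assume that $A = I$ and take $t := \delta/6$. Write $f_j = g_j + \mathrm{i} h_j$ with $g_j, h_j \in \R^d$, so that $\|g_j\|^2 + \|h_j\|^2 = 1$. The eigenvalues of $\Pi(S)$ are the numbers $g_j^\top S g_j + h_j^\top S h_j$. Let $\mathcal{T}$ consist of the normalizations of the nonzero vectors among the $g_j$ and $h_j$. If these at most $2d$ vectors are good, then every eigenvalue lies in $[1-t, (1+t)/\alpha]$. We conclude as in Theorem~\ref{th:cov}.
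\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ti}]
Since $\nabla^2 U(\tau x) = \tau \nabla^2 U(x) \tau^\top$, Equation~\ref{eq:hyp} holds with $\tau B \tau^\top$ in place of $B$. By averaging, it holds with $\Pi(B)$. We may therefore assume that $B$, and hence each $B_k$, is invariant. Each $M_k$ is invariant by induction. In the notation of Appendix~\ref{app:query}, the modified update is thus $M_k = \Pi(\hS(y_1,\ldots,y_n))$. The proof of Theorem~\ref{th:main} now applies with Corollary~\ref{cor:ti} in place of Theorem~\ref{th:cov}.
\end{proof}

\begin{remark}
\label{rem:weak}
Suppose only that each $\Sigma_k := \Cov(\pi_k)$ is invariant, and use Lemma~\ref{lem:approx} with $\alpha t$ in place of $t$. Because $\Sigma \succeq I$ in that lemma, a good vector satisfies $|u^\top (S - \Sigma) u| \le t\, u^\top \Sigma u$, and this inequality is preserved by linear changes of coordinates. Applying it to the $g_j$ and $h_j$ in the original coordinates gives $(1-t) \Sigma_k \preceq \Pi(S) \preceq (1+t) \Sigma_k$. Lemma~\ref{lem:var} gives $B_k^{-1} \preceq \Sigma_k \preceq \alpha^{-1} B_k^{-1}$, so stage $k$ succeeds.

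Hence Theorem~\ref{th:ti} holds under this weaker hypothesis, with $\alpha\delta$ replacing $\delta$ in the choices of $n$, $\varepsilon$, and $N$. The sample size is still within that of \cite[Theorem 3.3]{HL26}. In this variant only, $N$ grows by a polylogarithmic factor for a high accuracy sampler, and by a factor $\Ot(\alpha^{-c_3})$ for a low accuracy sampler.
\end{remark}

\end{document}
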